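\documentclass[11pt,reqno]{article}
\usepackage[a4paper,width=16cm,height=24cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CRP}{\mathrm{CRP}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\ICRP}{\mathrm{ICRP}}
\newcommand{\frag}{\mathrm{FRAG}}
\newcommand{\coag}{\mathrm{COAG}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
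\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\bf\large\MakeUppercase{Fragmentation and coagulation duality for all comparable two-parameter partitions via independent splitting}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct dual fragmentation and coagulation operations between the Chinese restaurant partitions with parameters $(\beta,\theta)$ and $(\alpha,\theta+m)$, for $0\le\beta\le\alpha<1$ and every real $m\ge\beta-\alpha$. This is the largest possible range; the duality of James, Lee and Ross requires $m$ to be a non-negative integer. In contrast to theirs, the fragmentation splits the blocks independently, by exchangeable laws that depend only on block size. The operations reduce to Pitman's when $m=0$, and they compose consistently over the whole two-parameter family. Where the concentration parameters are positive, these properties determine them uniquely. We also pass to mass partitions, and obtain in particular a Markov branching fragmentation with explicit rates and Poisson--Dirichlet$(\theta)$ law at each time $\theta$.
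\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this paper is the passage between finer and coarser random partitions from the two-parameter Chinese Restaurant Process (CRP). Such a passage is needed whenever the same items are classified at several resolutions, as when specimens are sorted both by genus and by species. One would like each level to have a CRP law, and to be able to generate either level from the other. A \emph{duality} provides this. It consists of a fragmentation, which splits blocks, and a coagulation, which merges them, that describe the same joint law.

The duality of \citet{Pitman1999} changes the first parameter of the CRP, and that of \citet{Dong2006} (DGM) raises the second parameter by one. \citet[Theorem~2.8]{JLR} combine and extend these to a duality between $\CRP(\beta,\theta)$ and $\CRP(\alpha,\theta+m)$ for $\beta\le\alpha$ and $m\in\{0,1,2,\ldots\}$, on which they base a hierarchical model for interaction data. Their $m$ counts auxiliary customers. It must therefore be a non-negative integer, and since the blocks compete for these customers, the blocks do not split independently.

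We remove both restrictions. The results are 1) a duality for every real $m\ge\beta-\alpha$, in which blocks split independently and the operations compose consistently (Theorem~\ref{thm:dual}); 2) proofs that this range cannot be enlarged and that, for positive concentration parameters, the operations are unique (Proposition~\ref{prop:opt} and Theorem~\ref{thm:unique}); and 3) the corresponding fragmentation of Poisson--Dirichlet (PD) masses (Theorem~\ref{thm:mass}). The shift may be negative. For example, splitting the masses of $\PD(0,\frac12)$ independently, by laws depending on their sizes, produces $\PD(\frac12,0)$.

The remainder of the introduction reviews earlier work and fixes notation. Section~\ref{sec:results} defines the operations, states the results, and applies them to interaction data. The proofs are collected in Section~\ref{sec:proofs}.

\subsection{Related work}

The case $\alpha=0$ of the DGM duality is due to \citet{Bertoin2004}. Pitman's duality has been extended beyond the two-parameter family, to Gibbs partitions by \citet{Ho2025} and to general subordinators by \citet{James2025}. \citet{Basdevant2006} treats Pitman's fragmentation as a process with time parameter $\alpha$ and computes its splitting rates. The rates below are hers multiplied by an explicit function of the sizes of the fragments.

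Nested partitions in which $\theta$ increases continuously are also known. For $\alpha=0$ they were constructed from Kingman's coalescent by \citet{Berestycki2007}, and from a Poisson process by \citet{Gnedin2007}. These constructions address the problem, raised in \citet{Pitman2006}, of describing such an ``Ewens fragmentation'', preferably by Markovian dynamics. Neither is Markov on partitions of $[n]$, although the second becomes so once the blocks are ordered. The closest precedent for general $\alpha$ is the preprint of \citet{James2009}, which presents a Markov fragmentation of masses with marginals $\PD(\alpha,\theta+t)$, $t\ge0$, using generalizations of the DGM operations. Thus a real shift $m\ge0$ is not by itself new. To our knowledge, what is new is independent splitting for $m\ne0$, the duality for negative $m$, the composition rule over the full range, and the uniqueness.

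Our method is to average the infinitesimal rates of a non-exchangeable coupling over all relabelings. That one may replace a process by a Markov process with averaged rates is noted in \citet[Section~4]{Gnedin2007}, where the resulting rates depend on all the blocks in a complicated way. For the coupling used here, averaging preserves the independence of the blocks and the commutation with Pitman's operation. When $\alpha=\beta=0$, this coupling amounts to cutting edges of a random recursive tree, in the spirit of \citet{Goldschmidt2005} and \citet{Dong2006}.

\subsection{Definitions and the known dualities}

Let $\cP_n$ be the set of partitions of $[n]=\{1,\ldots,n\}$, write $(x)_k=x(x+1)\cdots(x+k-1)$, and put
\[
\cA:=\{(\alpha,\theta):0\le\alpha<1,\ \theta\ge-\alpha\}.
\]

\begin{definition}[CRP partition]
Let $(\alpha,\theta)\in\cA$. Customer $1$ sits alone. When $i$ customers occupy $k$ tables, the next one joins a table $A$ with probability $(|A|-\alpha)/(i+\theta)$, and opens a new table with probability $(\theta+k\alpha)/(i+\theta)$. The law of the resulting partition of $[n]$ is denoted $\CRP_n(\alpha,\theta)$.
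\end{definition}

We use the following facts from \citet[Chapters~2 and~3]{Pitman2006}. A partition $\pi\in\cP_n$ with $k$ blocks has probability
\begin{equation}\label{eq:eppf}
p_{\alpha,\theta}(\pi)=\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{(\theta+1)_{n-1}}\prod_{A\in\pi}(1-\alpha)_{|A|-1}.
\end{equation}
As $n\to\infty$, the block frequencies converge almost surely to limits that sum to one, and hence they also converge in $\ell^1$. The ranked limits have law $\PD(\alpha,\theta)$, and given them, the partition is obtained by i.i.d.\ sampling (Kingman's paintbox). If $\theta>-\alpha$, a size-biased pick from $\PD(\alpha,\theta)$ is $\mathrm{Beta}(1-\alpha,\theta+\alpha)$. In that case the number of blocks is almost surely asymptotic to $\theta\log n$ when $\alpha=0$, and to a positive random multiple of $n^\alpha$ when $\alpha>0$. If $\theta=-\alpha$, there is a single block.

Let $0\le\beta<\alpha<1$ and $\theta>-\beta$. \emph{Pitman fragmentation} splits each block independently by $\CRP(\alpha,-\beta)$, and \emph{Pitman coagulation} merges blocks according to a $\CRP(\beta/\alpha,\theta/\alpha)$ partition of their indices. By \citet[Theorem~12]{Pitman1999}, the first applied to $\CRP_n(\beta,\theta)$ and the second applied to $\CRP_n(\alpha,\theta)$ give the same joint law. The \emph{PDGM $m$-fragmentation} of \citet{JLR} first seats $m$ further customers by the $\CRP(\beta,\theta)$ rule, and then splits a block that attracted $N$ of them by $\CRP(\alpha,N-\beta)$. Its dual merges blocks according to an independent exchangeable partition of their indices. The DGM operations are the case $\alpha=\beta$, $m=1$.

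\begin{definition}[Comparable parameters]
For $a=(\beta,\theta)$ and $b=(\alpha,\theta+m)$ in $\cA$, write $a\preceq b$ if
\[
\beta\le\alpha\qquad\text{and}\qquad m\ge\beta-\alpha .
\]
\end{definition}

In words, neither the first parameter nor the sum of the two parameters decreases from $a$ to $b$. This is a partial order on $\cA$.

\section{Partitions, masses and interaction data}\label{sec:results}

\subsection{Fragmentation and coagulation with a real shift}

Fix $n$. The fragmentation is assembled from the following elementary moves.

\begin{definition}[Cut of a block]\label{def:cut}
Let $B$ be a set of size $s$, and let $1\le r<s$ and $0\le\alpha<1$. List the elements of $B$ in uniformly random order. Seat the first $r$ at one table and the next at a second table, and seat the others by the $\CRP(\alpha,-\alpha)$ rule. The resulting partition is an \emph{$(r,\alpha)$-cut} of $B$.
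\end{definition}

For $1\le r<s\le n$, let $R+1$ be the $(r+1)$th smallest element of a uniformly random subset of $[n]$ of size $s$, and set
\begin{equation}\label{eq:h}
h_r(s;\theta):=\IE\frac1{R+\theta}
=\binom ns^{-1}\sum_{i=r}^{n-s+r}\binom ir\binom{n-1-i}{s-1-r}\frac1{i+\theta}.
\end{equation}
Since $R\ge r$, we have
\begin{equation}\label{eq:hbound}
0<h_r(s;\theta)\le\frac1{r-\alpha}\qquad\text{for }(\alpha,\theta)\in\cA .
\end{equation}
Next, let $j\ge2$ disjoint blocks have sizes $x=(x_1,\ldots,x_j)$ with sum $s\le n$, and list their elements in uniformly random order. The initial run of elements from a single block has length exactly $r$ with probability
\[
g_r(x):=\binom sr^{-1}\sum_{l=1}^j\binom{x_l}r\frac{s-x_l}{s-r},\qquad 1\le r<s .
\]
With the convention $0^0=1$, define
\begin{equation}\label{eq:psi}
\psi_{\alpha,\theta}(x):=\sum_{r=1}^{s-1}g_r(x)\,(r-\alpha)\,h_r(s;\theta),
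\qquad
\lambda_{k,j}(\alpha,\theta):=\frac{\alpha^{j-2}(j-2)!}{\prod_{i=k-j+1}^{k-1}(\theta+i\alpha)},
\end{equation}
the latter for $2\le j\le k$ and $\theta>-\alpha$. By \eqref{eq:hbound}, $0<\psi_{\alpha,\theta}\le1$.

\begin{definition}\label{def:ops}
Let $a=(\beta,\theta)\preceq b=(\alpha,\theta+m)$, and put $a_t=(\alpha_t,\theta_t):=(1-t)a+tb$ for $0\le t\le1$.

\smallskip\noindent\emph{(Fragmentation)} Start from $\pi\in\cP_n$ at $t=0$. As $t$ increases, each current block, of size $s$ say, independently undergoes an $(r,\alpha_t)$-cut at rate
\begin{equation}\label{eq:rho}
\rho_r(s,t):=\frac{\alpha-\beta}{r-\alpha_t}+m\,h_r(s;\theta_t),\qquad 1\le r<s .
\end{equation}
The partition at $t=1$ is $\frag_{a\to b}(\pi)$.

\smallskip\noindent\emph{(Coagulation)} Suppose $\theta>-\beta$, and start from $\pi\in\cP_n$ at $t=1$. As $t$ decreases, when there are $k$ blocks, each collection of $j\ge2$ of them, with sizes $x=(x_1,\ldots,x_j)$, merges at rate
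\begin{equation}\label{eq:merge}
\lambda_{k,j}(\alpha_t,\theta_t)\,\bigl(\alpha-\beta+m\,\psi_{\alpha_t,\theta_t}(x)\bigr).
\end{equation}
The partition at $t=0$ is $\coag_{b\to a}(\pi)$. If $\theta=-\beta$, set $\coag_{b\to a}(\pi):=\{[n]\}$.
\end{definition}

In words, each operation runs a Markov chain, which jumps at most $n-1$ times, while the parameters move along the segment between $a$ and $b$. The rates are non-negative because of \eqref{eq:hbound} and the inequalities $\alpha-\beta\ge0$ and $\alpha-\beta+m\ge0$.

Call a Markov kernel on $\cP_n$ \emph{branching} if it splits the blocks independently, each by an exchangeable law that depends on the partition only through the size of that block. The following is the main result.

\begin{theorem}\label{thm:dual}
Let $0\le\beta\le\alpha<1$ and $\theta\ge-\beta$, and let $m\ge\beta-\alpha$ be real. Write $a=(\beta,\theta)$ and $b=(\alpha,\theta+m)$. For every $n$, the following descriptions of a pair $(\Pi,\Pi')$ are equivalent:
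\begin{enumerate}[nosep,label=(\roman*)]
\item $\Pi\sim\CRP_n(\beta,\theta)$ and, given $\Pi$, $\Pi'$ is distributed as $\frag_{a\to b}(\Pi)$;
\item $\Pi'\sim\CRP_n(\alpha,\theta+m)$ and, given $\Pi'$, $\Pi$ is distributed as $\coag_{b\to a}(\Pi')$.
\end{enumerate}
\smallskip
Moreover, as Markov kernels on $\cP_n$,
\begin{enumerate}[nosep,label=(\alph*)]
\item $\frag_{a\to b}$ is branching;
\item whenever $a\preceq b\preceq c$,
\[
\frag_{b\to c}\circ\frag_{a\to b}=\frag_{a\to c},\qquad
\coag_{b\to a}\circ\coag_{c\to b}=\coag_{c\to a};
\]
\item for $m=0$ the operations are those of Pitman.
\end{enumerate}
\end{theorem}

The proof, in Sections~\ref{sec:seq} and~\ref{sec:dualpf}, starts by running two restaurants side by side, with the tables of one subdividing those of the other. This coupling has the right marginals and composes correctly, but it depends on the order of the customers. Averaging it over all orders would make the blocks dependent. We average its \emph{derivative} instead, which involves one block at a time. Since Pitman's operation is unchanged by relabeling, the averaged derivative still commutes with it, and this gives (b).

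\begin{remark}[Relation to the PDGM operations]
For integer $m\ge1$ these are not the operations of \citet{JLR}. Their coagulation ignores the block sizes and their fragmentation makes the blocks dependent, while here the coagulation uses the sizes and the blocks split independently. Both fragmentations depend on $n$. Since dual pairs compose, one may follow the PDGM $\lfloor m\rfloor$-fragmentation by $\frag_{(\alpha,\theta+\lfloor m\rfloor)\to(\alpha,\theta+m)}$. This gives a duality for all real $m\ge0$ that agrees with theirs at the integers.

However, no extension of the DGM operation on partitions of $\IN$ to real shifts can satisfy (b). Suppose that $\Pi_t\sim\CRP(0,\theta+t)$, for $t\in\{0,\frac12,1,\frac32,2\}$ and some $\theta>0$, are successively finer, and that $\Pi_{t+1}$ arises from $\Pi_t$ by splitting a single block $A_t$. Consecutive partitions differ almost surely, since their block counts grow at different rates. So for $t\in\{0,\frac12\}$, some block of $\Pi_{t+1/2}$ is split by time $t+1$. It lies in $A_t$, and it must be $A_{t+1/2}$. Hence $A_1\subseteq A_0$, which fails with positive probability for two successive DGM fragmentations.
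\end{remark}

\subsection{Optimality and uniqueness}

Outside the range of Theorem~\ref{thm:dual} there is no duality of any kind, apart from the trivial case in which the coarse partition has one block.

\begin{proposition}\label{prop:opt}
Let $(\beta,\theta)$ and $(\alpha,\theta+m)$ lie in $\cA$, with $\theta>-\beta$. Suppose that for every $n$ there is a coupling in which a $\CRP_n(\alpha,\theta+m)$ partition refines a $\CRP_n(\beta,\theta)$ partition. Then $\beta\le\alpha$ and $m\ge\beta-\alpha$.
\end{proposition}

The rates \eqref{eq:rho} may look like one choice among many. The next result shows that they are forced when the concentration parameters are positive. No regularity in the parameters is assumed.

\begin{theorem}\label{thm:unique}
Fix $n$, and for all $a\preceq b$ in $[0,1)\times(0,\infty)$ let $K_{a,b}$ be a branching kernel on $\cP_n$. Suppose that $K_{a,b}$ carries $\CRP_n(a)$ to $\CRP_n(b)$, that $K_{a,b}K_{b,c}=K_{a,c}$ for $a\preceq b\preceq c$, and that $K_{(\beta,\theta),(\alpha,\theta)}$ is Pitman fragmentation. Then $K_{a,b}$ is the kernel of $\frag_{a\to b}$.
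\end{theorem}

Both results are proved in Section~\ref{sec:uniqpf}.

\subsection{Fragmentation of masses}

Let $\nabla$ be the set of sequences $\bx=(x_1\ge x_2\ge\cdots\ge0)$ with $\sum_ix_i\le1$, equipped with the $\ell^1$ distance. An \emph{$(r,\alpha)$-cut of a mass} $x\in(0,1]$ replaces it by the masses
\[
xV,\quad x(1-V)P_1,\quad x(1-V)P_2,\ \ldots,
\]
where $V\sim\mathrm{Beta}(r-\alpha,1)$ and $(P_i)\sim\PD(\alpha,0)$ are independent. In the notation of Definition~\ref{def:ops}, the analog of \eqref{eq:rho} is
\begin{equation}\label{eq:rhoinf}
\rho^\infty_r(x,t):=\frac{\alpha-\beta}{r-\alpha_t}+m\sum_{i\ge r}\binom ir\frac{x^{r+1}(1-x)^{i-r}}{i+\theta_t},\qquad r\ge1 .
\end{equation}
Let $\bx^{i,r}$ be obtained from $\bx$ by applying an $(r,\alpha_t)$-cut to $x_i$ and reranking. For Lipschitz $f:\nabla\to\mathbb R$, put
\begin{equation}\label{eq:Ginf}
G^\infty_tf(\bx):=\sum_{i:\,x_i>0}\ \sum_{r\ge1}\rho^\infty_r(x_i,t)\,\IE\bigl[f(\bx^{i,r})-f(\bx)\bigr].
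\end{equation}
The total rate of cuts is typically infinite, but this series converges absolutely; see Section~\ref{sec:masspf}.

\begin{theorem}\label{thm:mass}
For $a\preceq b$ and $x\in(0,1]$ there is a law $Q_{a,b}(x)$ on ranked sequences with sum $x$ such that the following holds. Let $\frag^\infty_{a\to b}(\bx)$ be obtained by replacing each positive $x_i$ independently by a sample from $Q_{a,b}(x_i)$, and reranking.
\begin{enumerate}[nosep,label=(\alph*)]
\item If the ranked block frequencies of $\pi_n\in\cP_n$ converge to $\bx$ in $\nabla$, then those of $\frag_{a\to b}(\pi_n)$ converge in law to $\frag^\infty_{a\to b}(\bx)$.
\item $\frag^\infty_{a\to b}$ carries $\PD(a)$ to $\PD(b)$.
\item $\frag^\infty_{b\to c}\circ\frag^\infty_{a\to b}=\frag^\infty_{a\to c}$ whenever $a\preceq b\preceq c$.
\item If $X_t$ is distributed as $\frag^\infty_{a\to a_t}(\bx)$ and $f$ is Lipschitz, then
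\[
\IE f(X_u)=f(\bx)+\int_0^u\IE\, G_t^\infty f(X_t)\,dt,\qquad 0\le u\le1 .
\]
\end{enumerate}
\end{theorem}

When $\alpha=\beta=0$, all cuts are binary and the rates can be summed.

\begin{corollary}\label{cor:ewens}
There is a Markov process $(X_\theta)_{\theta\ge0}$ of masses that split independently, with $X_\theta\sim\PD(0,\theta)$ for every $\theta$. In the sense of Theorem~\ref{thm:mass}(d), at time $\theta$ a mass $x$ sheds a piece of size $y\in(0,x)$ at rate
\[
x\sum_{i\ge1}\frac{i}{i+\theta}\,(1-y)^{i-1}\,dy .
\]
\end{corollary}

\begin{remark}
Theorem~\ref{thm:mass} also gives operations on partitions of $\IN$: split a block of frequency $x$ by the paintbox obtained by normalizing a sample from $Q_{a,b}(x)$. Two successive splittings of a block produce an exchangeable partition of it, whose law is determined by its frequencies, so these operations compose as well. Corollary~\ref{cor:ewens} therefore yields an exchangeable Ewens fragmentation of $\IN$ that is Markov, with blocks evolving independently. We do not claim that its restrictions to $[n]$ are Markov, or that they are the chains of Definition~\ref{def:ops}.
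\end{remark}

\subsection{Nested interaction sets}

The interaction model $\ICRP_N(a;\mu)$ of \citet{JLR} can be generated as follows. Draw a number $N$ of interactions and i.i.d.\ lengths $\ell_1,\ldots,\ell_N$ with law $\mu$, and let $n$ be the sum of the lengths. Draw a $\CRP_n(a)$ partition and give its blocks i.i.d.\ uniform labels. Then divide the resulting sequence of $n$ labels into consecutive words of lengths $\ell_1,\ldots,\ell_N$. The multiset of words is the interaction set.

The operations of Definition~\ref{def:ops} act on an interaction set by acting on its partition, keeping the lengths and drawing new labels. They commute with permutations of $[n]$, so the order in which the words are listed is immaterial. Applying Theorem~\ref{thm:dual} conditionally on the lengths gives the following extension of the hierarchical model in \citet[Definition~2.11]{JLR}.

\begin{corollary}
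Let $a_1\preceq\cdots\preceq a_d$. Successive fragmentation of $\mathcal I_1\sim\ICRP_N(a_1;\mu)$ and successive coagulation of $\mathcal I_d\sim\ICRP_N(a_d;\mu)$ give the same law for $(\mathcal I_1,\ldots,\mathcal I_d)$, and $\mathcal I_j\sim\ICRP_N(a_j;\mu)$ for each $j$. Omitting any levels gives the same model with the remaining parameters.
\end{corollary}

For a network with a given number of edges, this means that the vertices shatter independently, each by a law determined by its degree.

\section{Proofs}\label{sec:proofs}

Until Section~\ref{sec:masspf}, $n$ is fixed, kernels are matrices indexed by $\cP_n$, and $p_a$ is a row vector.

\subsection{A sequential coupling}\label{sec:seq}

Let $\cO:=(-1,1)\times(-1,\infty)$, which contains $\cA$, and define $p_a$ for all $a\in\cO$ by \eqref{eq:eppf}. For $a=(\beta,\theta)$ and $b=(\alpha,\eta)$ in $\cO$ we define a matrix $S_{a,b}$, whose entries may be negative. If $\pi'$ does not refine $\pi$, set $S_{a,b}(\pi,\pi')=0$. Otherwise, for $1\le i<n$, let $B_i$ and $A_i$ be the intersections with $[i]$ of the blocks containing $i+1$ in $\pi$ and in $\pi'$, respectively. Let $j_i$ be the number of blocks of $\pi'$ that meet $B_i$. Set $S_{a,b}(\pi,\pi'):=\prod_{i=1}^{n-1}w_i$, where
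\begin{equation}\label{eq:w}
w_i:=\begin{cases}
1,& B_i=\emptyset,\\[1ex]
\dfrac{(|A_i|-\alpha)(i+\theta)}{(|B_i|-\beta)(i+\eta)},& A_i\ne\emptyset,\\[2.5ex]
1-\dfrac{(|B_i|-j_i\alpha)(i+\theta)}{(|B_i|-\beta)(i+\eta)},& A_i=\emptyset\ne B_i .
\end{cases}
\end{equation}

\begin{lemma}\label{lem:seq}
For all $a,b,c\in\cO$, the rows of $S_{a,b}$ sum to one, $p_aS_{a,b}=p_b$, and $S_{a,b}S_{b,c}=S_{a,c}$.
\end{lemma}

\begin{proof}
These are identities between rational functions of the parameters with no poles in $\cO$, so it is enough to prove them on a non-empty open set. Write $c=(\alpha',\eta')$ and assume $0<\beta<\alpha<\alpha'<1$ and $0<\theta<\eta<\eta'$. Put $u_a(B,i):=(|B|-\beta)/(i+\theta)$, and similarly for $b$ and $c$.

Given $\pi$, build $\pi'$ by inserting $1,\ldots,n$ in turn. Element $i+1$ joins a current block $A\subseteq B_i$ with probability $u_b(A,i)/u_a(B_i,i)$, and otherwise starts a new block. The joining probabilities are positive with sum at most one, and the law of $\pi'$ is $S_{a,b}(\pi,\cdot)$. This proves the first claim.

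The insertion of $i+1$ uses $\pi$ only through its restriction to $[i+1]$. So if $\pi\sim\CRP_n(a)$, we may grow $\pi$ and $\pi'$ together. Given both restrictions to $[i]$, element $i+1$ joins a block $A$ of $\pi'$, contained in a block $B$ of $\pi$, with probability
\[
u_a(B,i)\cdot\frac{u_b(A,i)}{u_a(B,i)}=u_b(A,i).
\]
Hence $\pi'\sim\CRP_n(b)$, which is the second claim.

Finally, fix $\pi$ and grow $\pi'\sim S_{a,b}(\pi,\cdot)$ and $\pi''\sim S_{b,c}(\pi',\cdot)$ together. Given their restrictions to $[i]$, element $i+1$ joins a block $A'$ of $\pi''$, contained in a block $A\subseteq B_i$ of $\pi'$, with probability
\[
\frac{u_b(A,i)}{u_a(B_i,i)}\cdot\frac{u_c(A',i)}{u_b(A,i)}=\frac{u_c(A',i)}{u_a(B_i,i)} .
\]
This does not involve $\pi'$, so $\pi''\sim S_{a,c}(\pi,\cdot)$.
\end{proof}

When $\eta=\theta$, the factors \eqref{eq:w} are the $\CRP(\alpha,-\beta)$ seating probabilities within each block of $\pi$. Thus $P_{\beta,\alpha}:=S_{(\beta,\theta),(\alpha,\theta)}$ does not depend on $\theta$, and for $\pi'$ refining $\pi$,
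\begin{equation}\label{eq:P}
P_{\beta,\alpha}(\pi,\pi')=\prod_{B\in\pi}p_{\alpha,-\beta}(\pi'|_B).
\end{equation}
For $0\le\beta\le\alpha$ this is Pitman fragmentation. Since $P_{\alpha,\alpha}=I$, Lemma~\ref{lem:seq} shows that $P_{\beta,\alpha}$ has inverse $P_{\alpha,\beta}$.

For a matrix $D$ and a permutation $\tau$ of $[n]$, write $D^\tau(\pi,\pi'):=D(\tau\pi,\tau\pi')$. For $(\alpha,\theta)\in\cO$ define
\[
L_\alpha:=\partial_{\alpha'}P_{\alpha,\alpha'}\big|_{\alpha'=\alpha},\qquad
D_{\alpha,\theta}:=\partial_{\eta}S_{(\alpha,\theta),(\alpha,\eta)}\big|_{\eta=\theta},\qquad
H_{\alpha,\theta}:=\frac1{n!}\sum_\tau D_{\alpha,\theta}^\tau .
\]
All three matrices have zero row sums. For $x=(x_1,\ldots,x_j)$ with $j\ge2$ and sum $s$, let
\[
\nu_\alpha(x):=\frac{\alpha^{j-2}(j-2)!\prod_{l=1}^j(1-\alpha)_{x_l-1}}{(1-\alpha)_{s-1}} .
\]

\begin{lemma}\label{lem:rates}
Let $(\alpha,\theta)\in\cA$. If $\pi'$ is obtained from $\pi$ by splitting one block $B$ into a partition $\sigma$ with block sizes $x=(x_1,\ldots,x_j)$, $j\ge2$, then
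\[
L_\alpha(\pi,\pi')=\nu_\alpha(x),\qquad H_{\alpha,\theta}(\pi,\pi')=\nu_\alpha(x)\,\psi_{\alpha,\theta}(x).
\]
All other off-diagonal entries of these matrices vanish. Moreover, an $(r,\alpha)$-cut of $B$ equals $\sigma$ with probability $g_r(x)(r-\alpha)\nu_\alpha(x)$.
\end{lemma}

\begin{proof}
Let $s=|B|$. An $(r,\alpha)$-cut can equal $\sigma$ only if, in the chosen order, the initial run from one block of $\sigma$ has length exactly $r$. For such an order, the seating probabilities of the last $s-r-1$ elements have product
\begin{equation}\label{eq:prod}
\frac{\alpha^{j-2}(j-2)!\prod_l(1-\alpha)_{x_l-1}}{(1-\alpha)_{r-1}\prod_{q=r+1}^{s-1}(q-\alpha)}=(r-\alpha)\nu_\alpha(x).
\end{equation}
This proves the last claim.

Now let $\pi'$ be any strict refinement of $\pi$, and let $B$ be a block of $\pi$ that is split. Let $i+1$ be the least element of $B$ that $\pi'$ separates from $\min B$, and let $r=|B\cap[i]|$. The $i$th factor of $S_{(\alpha,\theta),(\alpha',\eta)}(\pi,\pi')$ is
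\[
1-\frac{(r-\alpha')(i+\theta)}{(r-\alpha)(i+\eta)} .
\]
At $(\alpha',\eta)=(\alpha,\theta)$ it vanishes, and its partial derivatives in $\alpha'$ and $\eta$ are $1/(r-\alpha)$ and $1/(i+\theta)$. If two blocks are split, then two factors vanish, and so do both derivatives of the product. If only $B$ is split, then at this point the factors belonging to the elements of $B$ beyond $i+1$ have product \eqref{eq:prod}, and all the other factors except the $i$th equal one. Therefore
\[
L_\alpha(\pi,\pi')=\nu_\alpha(x),\qquad D_{\alpha,\theta}(\pi,\pi')=\nu_\alpha(x)\,\frac{r-\alpha}{i+\theta}.
\]
For a uniform permutation $\tau$, the order induced on $B$ is uniform and is independent of $\tau B$, which is a uniform subset of size $s$. For the pair $(\tau\pi,\tau\pi')$, the number $r$ is a function of the induced order and has law $g_r(x)$, while $i+1$ is the $(r+1)$th smallest element of $\tau B$. Averaging over $\tau$ and comparing with \eqref{eq:h} and \eqref{eq:psi} gives the formula for $H_{\alpha,\theta}$.
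\end{proof}

\subsection{Proof of Theorem~\ref{thm:dual}}\label{sec:dualpf}

Write $F_{a,b}$ for the kernel of $\frag_{a\to b}$. In Definition~\ref{def:ops}, different blocks evolve independently, the cuts are exchangeable, and their rates depend only on the size of the block. This is (a). By Lemma~\ref{lem:rates} and $\sum_rg_r(x)=1$, the generator of the fragmentation chain at time $t$ is
\begin{equation}\label{eq:G}
G_t=(\alpha-\beta)L_{\alpha_t}+mH_{\alpha_t,\theta_t}.
\end{equation}

\medskip\noindent\emph{The marginals.}
Differentiating $p_aS_{a,b}=p_b$ in $b$ at $b=a$ gives, throughout $\cO$,
\[
\partial_\alpha p_{\alpha,\theta}=p_{\alpha,\theta}L_\alpha,\qquad
\partial_\theta p_{\alpha,\theta}=p_{\alpha,\theta}D_{\alpha,\theta}.
\]
Since $p_{\alpha,\theta}$ is invariant under relabeling, the second identity also holds with each $D^\tau_{\alpha,\theta}$, and hence with $H_{\alpha,\theta}$. Thus
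\begin{equation}\label{eq:forward}
\frac d{dt}p_{a_t}=p_{a_t}G_t .
\end{equation}
This is the forward equation of the chain, so $p_aF_{a,b}=p_b$.

\medskip\noindent\emph{Composition of fragmentations.}
By Lemma~\ref{lem:seq}, for $(\alpha,\theta)\in\cO$ and $\eta>-1$,
\[
P_{0,\alpha}\,S_{(\alpha,\theta),(\alpha,\eta)}=S_{(0,\theta),(\alpha,\eta)}=S_{(0,\theta),(0,\eta)}\,P_{0,\alpha}.
\]
Differentiating at $\eta=\theta$ gives $P_{0,\alpha}D_{\alpha,\theta}=D_{0,\theta}P_{0,\alpha}$. The map $D\mapsto D^\tau$ respects matrix products, and it fixes $P_{0,\alpha}$ by \eqref{eq:P}. Averaging over $\tau$ therefore gives
\begin{equation}\label{eq:commute}
P_{0,\alpha}H_{\alpha,\theta}=H_{0,\theta}P_{0,\alpha}.
\end{equation}
Let $U_\theta$, $\theta>-1$, solve the linear equation $\frac d{d\theta}U_\theta=U_\theta H_{0,\theta}$ with $U_0=I$, and set
\[
M_{(\alpha,\theta)}:=U_\theta P_{0,\alpha}.
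\]
Both factors are invertible. From $P_{0,\alpha'}=P_{0,\alpha}P_{\alpha,\alpha'}$ we get $\partial_\alpha M=ML_\alpha$, and from \eqref{eq:commute} we get $\partial_\theta M=MH_{\alpha,\theta}$. By \eqref{eq:G}, $\frac d{dt}M_{a_t}=M_{a_t}G_t$. So the transition matrix of the chain from time $t$ to time $u$ is $M_{a_t}^{-1}M_{a_u}$, and in particular
\begin{equation}\label{eq:F}
F_{a,b}=M_a^{-1}M_b .
\end{equation}
Hence $F_{a,b}F_{b,c}=F_{a,c}$. If $m=0$, then \eqref{eq:F} gives $F_{a,b}=P_{0,\beta}^{-1}P_{0,\alpha}=P_{\beta,\alpha}$. This proves (b) and (c) for the fragmentation.

\medskip\noindent\emph{Duality.}
If $\theta=-\beta$, then $\Pi=\{[n]\}$ in both (i) and (ii). Their equivalence is then the identity $p_aF_{a,b}=p_b$, and the claims about the coagulation are trivial. Suppose $\theta>-\beta$. Then $\theta_t+\alpha_t>0$ for all $t$, so the diagonal matrix $\Delta_t$ with entries $p_{a_t}(\pi)$ is invertible. Put
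\[
\widehat F_t:=\Delta_1^{-1}\bigl(M_{a_t}^{-1}M_b\bigr)^{\!\top}\Delta_t .
\]
Then $\widehat F_1=I$, and since $\frac d{dt}M_{a_t}^{-1}=-G_tM_{a_t}^{-1}$,
\[
-\frac d{dt}\widehat F_t=\widehat F_t\widehat G_t,\qquad
\widehat G_t:=\Delta_t^{-1}\Bigl(G_t^\top\Delta_t-\frac{d}{dt}\Delta_t\Bigr).
\]
By \eqref{eq:forward}, the rows of $\widehat G_t$ sum to zero. Its off-diagonal entries are
\[
\widehat G_t(\pi',\pi)=\frac{p_{a_t}(\pi)\,G_t(\pi,\pi')}{p_{a_t}(\pi')} .
\]
These vanish unless $\pi$ arises by merging some $j\ge2$ of the $k$ blocks of $\pi'$, with sizes $x$ say. In that case \eqref{eq:eppf} gives
\[
\frac{p_{a_t}(\pi)\,\nu_{\alpha_t}(x)}{p_{a_t}(\pi')}=\lambda_{k,j}(\alpha_t,\theta_t),
\]
and by Lemma~\ref{lem:rates} and \eqref{eq:G}, the entry is the rate \eqref{eq:merge}. Therefore $\widehat F_0$ is the kernel of $\coag_{b\to a}$. By its definition,
\begin{equation}\label{eq:bayes}
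p_b(\pi')\,\widehat F_0(\pi',\pi)=p_a(\pi)\,F_{a,b}(\pi,\pi'),
\end{equation}
which is the equivalence of (i) and (ii). As $p_b>0$, equation \eqref{eq:bayes} determines the coagulation from the fragmentation. So (b) for coagulations follows from (b) for fragmentations, and (c) for coagulations follows from Pitman's duality. \qed

\subsection{Proofs of Proposition~\ref{prop:opt} and Theorem~\ref{thm:unique}}\label{sec:uniqpf}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
By \eqref{eq:eppf}, a $\CRP_n(\beta,\theta)$ partition has one block with probability
\[
\frac{(1-\beta)_{n-1}}{(1+\theta)_{n-1}}\sim\frac{\Gamma(1+\theta)}{\Gamma(1-\beta)}\,n^{-\beta-\theta}.
\]
For the finer partition this probability cannot be larger, so $\alpha+\theta+m\ge\beta+\theta$. If $\alpha<\beta$, then the number of blocks divided by $n^\beta$ converges in law to a positive variable for the coarser partition and to zero for the finer one, which is impossible.
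\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
We first show that rates of binary splitting are determined by their effect on $p_{0,\theta}$. Let $q(x,y)$ be a real symmetric function of integers $x,y\ge1$ with $x+y\le n$. Let $\Omega(q)$ be the matrix with zero row sums whose $(\pi,\pi')$ entry is $q(x,y)$ if $\pi'$ arises by splitting one block of $\pi$ into two blocks of sizes $x$ and $y$, and whose other off-diagonal entries vanish. We claim that for $\theta>0$,
\begin{equation}\label{eq:inj}
\text{the linear map }q\mapsto p_{0,\theta}\,\Omega(q)\text{ is injective.}
\end{equation}
Suppose $p_{0,\theta}\Omega(q)=0$, let $2\le s\le n$, and assume inductively that $q(x,y)=0$ whenever $x+y<s$. If all blocks of $\pi'$ have size less than $s$, then $\Omega(q)(\pi',\pi')=0$. The $\pi'$ coordinate of $p_{0,\theta}\Omega(q)$ is then a combination, with positive coefficients, of the values of $q$ at the sizes of the pairs of blocks of $\pi'$. Taking $\pi'$ with one block of size $s-1$ and otherwise singletons gives $q(s-1,1)=0$. For $x,y\ge2$ with $x+y=s$, taking $\pi'$ with blocks of sizes $x$ and $y$ and otherwise singletons gives $q(x,y)=0$. This proves \eqref{eq:inj}.

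Next let $\theta$ range over a compact subset of $(0,\infty)$; the error terms below are uniform in $\theta$. For small $\eps>0$, put $K:=K_{(0,\theta),(0,\theta+\eps)}$. Since $(0,\theta)\preceq(0,\theta+\eps)\preceq(\eps,\theta)$,
\[
K\,K_{(0,\theta+\eps),(\eps,\theta)}=P_{0,\eps}.
\]
From any starting partition, $P_{0,\eps}$ increases the number of blocks with probability $O(\eps)$, and increases it by two or more with probability $O(\eps^2)$. The second kernel on the left only splits blocks, so the same bounds hold for $K$. Let $q(x,y)$ be the probability that $K$ splits a block of size $x+y$ into two specified parts of sizes $x$ and $y$. As $K$ is branching, it follows that
\[
K=I+\Omega(q)+O(\eps^2).
\]
Because $\nu_0$ charges only binary splits, $H_{0,\theta}=\Omega(q^*)$ for some $q^*$. Also
\[
p_{0,\theta}K=p_{0,\theta+\eps}=p_{0,\theta}(I+\eps H_{0,\theta})+O(\eps^2).
\]
Hence $p_{0,\theta}\Omega(q-\eps q^*)=O(\eps^2)$. The map in \eqref{eq:inj} is injective and depends continuously on $\theta$, so $q=\eps q^*+O(\eps^2)$. Thus
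\[
K=I+\eps H_{0,\theta}+O(\eps^2)=F_{(0,\theta),(0,\theta+\eps)}+O(\eps^2).
\]
Given $0<\theta<\eta$, divide $[\theta,\eta]$ into $l$ equal steps and use the composition rule for both families. The matrices are stochastic, so the errors add, and their total is $O(1/l)$. Hence $K_{(0,\theta),(0,\eta)}=F_{(0,\theta),(0,\eta)}$.

Finally, let $a=(\beta,\theta)\preceq b=(\alpha,\eta)$, and choose $o=(0,\theta_0)$ with $0<\theta_0<\min(\theta,\eta)$. Then $K_{o,a}=K_{o,(0,\theta)}P_{0,\beta}=F_{o,a}$, and likewise $K_{o,b}=F_{o,b}$. By \eqref{eq:F}, $F_{o,a}$ is invertible, so $K_{a,b}=F_{o,a}^{-1}F_{o,b}=F_{a,b}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:mass} and Corollary~\ref{cor:ewens}}\label{sec:masspf}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Fix $a\preceq b$ and $\gamma\in(\alpha,1)$. Below, $C$ denotes constants depending only on $a$, $b$ and $\gamma$. For laws $\mu,\mu'$ on $\nabla$, let $W(\mu,\mu')$ be the supremum of $|\int f\,d\mu-\int f\,d\mu'|$ over $1$-Lipschitz $f$. Since $\nabla$ is bounded, complete and separable, $W$ is a complete metric for weak convergence. We use repeatedly that ranking two sequences does not increase their $\ell^1$ distance.

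Let $\nabla_n$ be the finite set of $\bx\in\nabla$ whose entries are multiples of $1/n$. Start the fragmentation chain, with the rates \eqref{eq:rho} for $[n]$, from a partition of any subset of $[n]$. Its ranked block sizes divided by $n$ form a Markov chain on $\nabla_n$. Write $G^n_t$ for its generator, $T^n_{t,u}$ for its transition operators, and $T^n(\bx)$ for its law at time $1$ when started from $\bx$. Write $\rho^n_r(s,t)$ for \eqref{eq:rho}, and set it to zero for $r\ge s$. By \eqref{eq:hbound}, $\rho^n_r\le C/r$. If $s/n\to x>0$, then the law of $R$ in \eqref{eq:h} converges to the negative binomial law appearing in \eqref{eq:rhoinf}, so
\begin{equation}\label{eq:rateconv}
\rho^n_r(s,t)\to\rho_r^\infty(x,t).
\end{equation}
In particular $0\le\rho^\infty_r\le C/r$. Note also that $\rho_r^\infty$ is continuous in $x\in(0,1]$.

\medskip\noindent\emph{Step 1: a single cut.}
In an $(r,\alpha_t)$-cut, when $q$ customers are seated and $z$ of them are away from the first table, the next one avoids the first table with probability $z/(q-\alpha_t)$. This is a P\'olya urn started from $q=r+1$ and $z=1$. The final number $Z$ away from the first table thus satisfies
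\begin{equation}\label{eq:Z}
\IE Z=\frac{s-\alpha_t}{r+1-\alpha_t}\le\frac sr,
\end{equation}
and $Z/s$ converges to a $\mathrm{Beta}(1,r-\alpha_t)$ variable as $s\to\infty$. Given which customers avoid the first table, they are seated by the $\CRP(\alpha_t,0)$ rule. Consequently, if $s/n\to x>0$, the ranked sizes of the fragments, divided by $n$, converge in law in $\nabla$ to an $(r,\alpha_t)$-cut of the mass $x$.

A cut of a block of frequency $x=s/n$ moves the state by at most $2Z/n$, and so by at most $2x/r$ in expectation. The same bound holds for a cut of the mass $x$, since $\IE(1-V)\le1/r$. So for $1$-Lipschitz $f$, the $(i,r)$ term of \eqref{eq:Ginf} is at most $Cx_i/r^2$ in absolute value. Each term is continuous in $\bx$, and the tails of the series are uniformly small along any $\ell^1$-convergent sequence. Hence $G_t^\infty f$ is continuous and bounded by $C$.

\medskip\noindent\emph{Step 2: a moment bound.}
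Let $\Phi(\bx):=\sum_ix_i^\gamma$. For $(P_i)\sim\PD(\alpha_t,0)$, the law of the size-biased pick gives
\[
\IE\sum_iP_i^\gamma=\frac{\Gamma(\gamma-\alpha_t)}{\Gamma(1-\alpha_t)\Gamma(\gamma)}\le C ,
\]
and this formula holds trivially when $\alpha_t=0$. The first table of a cut is smaller than the original block. By the paintbox description of the other tables, Jensen's inequality and \eqref{eq:Z}, an $(r,\alpha_t)$-cut of a block of frequency $x$ increases $\Phi$ by at most $C\,\IE(Z/n)^\gamma\le C(x/r)^\gamma$ in expectation. Since $\sum_rr^{-1-\gamma}<\infty$, we get $G_t^n\Phi\le C\Phi$, and by Gronwall's inequality,
\begin{equation}\label{eq:moment}
T^n_{0,t}\Phi\le C\Phi\quad\text{on }\nabla_n .
\end{equation}

\medskip\noindent\emph{Step 3: convergence of the generators.}
For $x=s/n$ and $r<s$, let $d_{n,r}(x,t)$ be the $W$ distance between the laws of the rescaled $(r,\alpha_t)$-cut of a set of size $s$ and the $(r,\alpha_t)$-cut of the mass $x$. Set $d_{n,r}=0$ for $r\ge s$. By Step~1, $d_{n,r}(x,t)\le4x/r$. Define
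\[
e_n(x,t):=\sum_{r\ge1}\Bigl(\frac{2x}r\,\bigl|\rho^n_r(s,t)-\rho^\infty_r(x,t)\bigr|+\rho^n_r(s,t)\,d_{n,r}(x,t)\Bigr).
\]
For $1$-Lipschitz $f$ on $\nabla$ and $\bx\in\nabla_n$, a term by term comparison gives
\[
|G^n_tf(\bx)-G^\infty_tf(\bx)|\le\sum_{i:\,x_i>0}e_n(x_i,t).
\]
The $r$th term of $e_n(x,t)$ is at most $Cx/r^2$, so $e_n(x,t)\le Cx$. Along any sequence with $n\to\infty$ and $s/n$ tending to a positive limit, each term tends to zero by \eqref{eq:rateconv} and Step~1, and hence so does $e_n$. These two facts and compactness show that $\delta_n(t):=\max_{1\le s\le n}e_n(s/n,t)$ is bounded by $C$ and tends to zero for each $t$. Since $e_n(x,t)\le(Cx)^\gamma\delta_n(t)^{1-\gamma}$,
\begin{equation}\label{eq:gen}
|G^n_tf-G^\infty_tf|\le C\,\delta_n(t)^{1-\gamma}\,\Phi\quad\text{on }\nabla_n,
\qquad\text{and}\qquad
\eps_n:=\int_0^1\delta_n(t)^{1-\gamma}dt\to0 .
\end{equation}

\medskip\noindent\emph{Step 4: a Lipschitz bound.}
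We show that for functions $f$ on $\nabla_n$,
\begin{equation}\label{eq:lip}
\mathrm{Lip}(T^n_{t,u}f)\le C\,\mathrm{Lip}(f),
\end{equation}
using path coupling \citep{Bubley1997}. View the elements of $\nabla_n$ as Young diagrams. Any two are joined by a geodesic, through their intersection, that changes one cell at a time. So it suffices to compare states $\bx$ and $\by$ that agree except that a block of size $s\ge0$ in $\bx$ has size $s+1$ in $\by$.

For small $\eps$, couple one step of the Markov kernel $I+\eps G^n_t$ from $\bx$ and from $\by$ as follows. Cuts of the common blocks are made identically. With probability $\eps\min\{\rho^n_r(s,t),\rho^n_r(s+1,t)\}$, both special blocks undergo an $(r,\alpha_t)$-cut, the larger by running the same restaurant for one more customer. After these moves the distance is still at most $1/n$. With probability $\eps|\rho^n_r(s+1,t)-\rho^n_r(s,t)|$, only the special block with the larger rate is cut, which by Step~1 adds at most $2(s+1)/(rn)$ to the expected distance. The expected distance after the step is therefore at most $(1+2\eps\Sigma)/n$, where
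\[
\Sigma:=\sum_{r=1}^s\frac{s+1}r\,\bigl|\rho^n_r(s+1,t)-\rho^n_r(s,t)\bigr| .
\]
The term $r=s$ is at most $C$. For $r<s$, obtain a uniform subset of size $s$ by deleting a uniformly chosen element from one of size $s+1$. With probability $(r+1)/(s+1)$ its $(r+1)$th element is the $(r+2)$th element of the larger set, and otherwise it is the $(r+1)$th. Hence, suppressing $\theta_t$,
\[
h_r(s+1)-h_r(s)=\frac{r+1}{s+1}\bigl(h_r(s+1)-h_{r+1}(s+1)\bigr)\ge0 .
\]
The first term of \eqref{eq:rho} does not depend on $s$. So the terms of $\Sigma$ with $r<s$ are bounded by those of a telescoping sum, and contribute at most $2|m|\,h_1(s+1)\le C$. Thus $I+\eps G^n_t$ multiplies Lipschitz constants by at most $1+C\eps$. Writing $T^n_{t,u}$ as a limit of products of such kernels gives \eqref{eq:lip}.

\medskip\noindent\emph{Step 5: the limit.}
Let $N$ be a multiple of $n$, so that $\nabla_n\subseteq\nabla_N$. Let $f$ be $1$-Lipschitz and put $f_t:=T^N_{t,1}f$. Differentiating $T^n_{0,t}f_t$ in $t$ gives, on $\nabla_n$,
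\[
T^n_{0,1}f-T^N_{0,1}f=\int_0^1T^n_{0,t}\bigl(G^n_tf_t-G^N_tf_t\bigr)\,dt .
\]
By \eqref{eq:lip}, each $f_t$ extends to a $C$-Lipschitz function on $\nabla$. Comparing both generators with $G_t^\infty$ by \eqref{eq:gen}, and then using \eqref{eq:moment}, we obtain
\begin{equation}\label{eq:cauchy}
W\bigl(T^n(\bx),T^N(\bx)\bigr)\le C(\eps_n+\eps_N)\Phi(\bx),\qquad\bx\in\nabla_n .
\end{equation}
Let $\bx\in\nabla$ have finitely many positive entries, and let $\bx^n:=(\lfloor nx_i\rfloor/n)_i$. Applying \eqref{eq:cauchy} and \eqref{eq:lip} with $N=nn'$ gives
\[
W\bigl(T^n(\bx^n),T^{n'}(\bx^{n'})\bigr)\le C(\eps_n+\eps_{n'}+\eps_{nn'})\Phi(\bx)+C\|\bx^n-\bx^{n'}\|_1 .
\]
So $T^n(\bx^n)$ converges to a law $T(\bx)$. By \eqref{eq:lip}, $T$ is $C$-Lipschitz for $W$, and so it extends to all of $\nabla$. Approximating by finitely supported sequences and using \eqref{eq:lip} again,
\begin{equation}\label{eq:conv}
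T^n(\by^n)\to T(\by)\qquad\text{whenever }\by^n\in\nabla_n\text{ and }\by^n\to\by .
\end{equation}

\medskip\noindent\emph{Step 6: properties of the limit.}
Set $Q_{a,b}(x):=T((x,0,0,\ldots))$. Total mass is continuous on $\nabla$ and is conserved by the chains, so $Q_{a,b}(x)$ is carried by sequences with sum $x$. If $\bx$ is finitely supported, the independence of the blocks passes to the limit, and $T(\bx)$ is the law of $\frag^\infty_{a\to b}(\bx)$. This extends to all $\bx$, since deleting the entries after the $k$th changes either law by at most $C\sum_{i>k}x_i$. Now (a) follows from \eqref{eq:conv}.

By \eqref{eq:conv} and the Skorokhod representation, if random elements $\xi_n$ of $\nabla_n$ converge in law to $\xi$, then their images under $T^n$ converge in law to the image of $\xi$ under $T$. Taking for $\xi_n$ the ranked frequencies of $\CRP_n(a)$ and using Theorem~\ref{thm:dual} gives (b). For (c), take $\xi_n\sim T^n(\by^n)$ with $\by^n\to\by$, and apply the same statement to the pair $b\preceq c$. Theorem~\ref{thm:dual}(b) holds for each block separately, and hence on $\nabla_n$, so it passes to the limit.

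For (d), a linear change of time shows that the chain run until time $t$ is $\frag_{a\to a_t}$, so \eqref{eq:conv} also applies at time $t$. For finitely supported $\bx$, start from
\[
T^n_{0,u}f(\bx^n)=f(\bx^n)+\int_0^uT^n_{0,t}G^n_tf(\bx^n)\,dt .
\]
By \eqref{eq:gen} and \eqref{eq:moment}, replacing $G^n_t$ by $G^\infty_t$ causes an error of at most $C\,\mathrm{Lip}(f)\,\eps_n\Phi(\bx)$. Since $G^\infty_tf$ is continuous and uniformly bounded, we may let $n\to\infty$. The resulting identity extends to every $\bx\in\nabla$ by continuity and dominated convergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ewens}]
By Theorem~\ref{thm:mass}(b) and (c), the kernels $\frag^\infty_{(0,\theta)\to(0,\eta)}$ define a Markov process, started from $(1,0,\ldots)$, with the stated marginals. An $(r,0)$-cut removes from $x$ the single piece $y=x(1-V)$, where $V$ has density $rv^{r-1}$. By \eqref{eq:rhoinf}, the intensity of $V$ per unit of $\theta$ is
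\[
\sum_{r\ge1}rv^{r-1}\sum_{i\ge r}\binom ir\frac{x^{r+1}(1-x)^{i-r}}{i+\theta}
=x^2\sum_{i\ge1}\frac{i\,(1-x+xv)^{i-1}}{i+\theta}.
\]
Substituting $y=x(1-v)$ gives the stated rate.
\end{proof}

\end{document}
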